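# An eigenvector proof of the convergence theorem for the double-step scale splitting iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Huang and Peng determined the spectral radius of the double-step scale splitting (DSS) iteration for $(W+iT)x=b$, with $W$ and $T$ real symmetric positive definite, and deduced convergence for every positive parameter. We prove their theorem by examining one eigenvector at a time. The proof needs no matrix square root, similarity transformation or diagonalization, and it does not invoke the spectral mapping theorem. It also yields convergence for every positive parameter when one of $W,T$ is Hermitian positive definite and the other has positive definite Hermitian part.

*Keywords:* Complex symmetric linear system; Scale splitting; Spectral radius; Unconditional convergence

## 1. Introduction

We are concerned with the linear system

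$$\mathscr A x=b,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\qquad x,b\in\mathbb C^n. \tag{1.1}$$

Unless stated otherwise, $W$ and $T$ are real symmetric positive definite. Then $\operatorname{Re}(v^*\mathscr Av)=v^*Wv>0$ for $v\neq0$, so (1.1) has a unique solution $x_\star$. Systems of this kind arise, for instance, in structural dynamics and in time-stepping schemes for partial differential equations [1].

Several iterations reduce (1.1) to real positive definite subsystems. They include the MHSS and PMHSS methods of Bai, Benzi and Chen [1,2] and the scale-splitting method of Hezari, Salkuyeh and Edalatpour [3]. Zheng, Huang and Peng [4] alternated two scale splittings to obtain the DSS method. Their main result [4, Theorem 2.1] is an exact formula for the spectral radius, which implies unconditional convergence. Salkuyeh [5] studied the same iteration under the name TSCSP, and Salkuyeh and Siahkolaei [6] gave a two-parameter version.

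All three analyses [4–6] pass to the symmetric matrix $W^{-1/2}TW^{-1/2}$. In [4] this matrix is diagonalized orthogonally, after a cyclic permutation of the factors of the iteration matrix. The simplest earlier proof known to us is that of [5, Theorem 1]. It shows that the iteration matrix is similar, through $W^{1/2}$, to a rational function of $W^{-1/2}TW^{-1/2}$, and then applies spectral mapping.

In this note we show that the symmetrization can be dropped. The iteration matrix is already a rational function of $W^{-1}T$, and its spectrum can be found using only the fact that a linear map on a nonzero finite-dimensional complex space has an eigenvector.

The ingredients are standard. Hezari, Edalatpour and Salkuyeh [7, Lemma 2.2] factor out $W$ to relate the eigenvalues of $(\omega W+T)^{-1}(\omega T-W)$ to those of $W^{-1}T$, in their analysis of a different method. The Rayleigh quotient and the common-eigenvector argument for commuting matrices are textbook tools; see [8]. Our contribution is to combine them into a more elementary proof of the theorem of [4].

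Section 2 recalls the method and contains the proof and two corollaries. Section 3 gives two exact examples, and Section 4 concludes.

## 2. The DSS iteration method

Multiplying (1.1) by $\alpha-i$ and by $1-i\alpha$, and rearranging, gives the two half-steps of the following scheme.

**Method 2.1** (The DSS iteration method [4,5]). *Fix $\alpha>0$ and $x_0\in\mathbb C^n$. For $k=0,1,2,\dots$, solve*

$$\begin{cases}(\alpha W+T)x_{k+\frac12}=i(W-\alpha T)x_k+(\alpha-i)b,\\[2pt] (\alpha T+W)x_{k+1}=i(\alpha W-T)x_{k+\frac12}+(1-i\alpha)b.\end{cases} \tag{2.1}$$

Both coefficient matrices are positive definite, hence invertible. Since $x_\star$ is fixed by each half-step, we have $x_k-x_\star=\mathscr L(\alpha)^k(x_0-x_\star)$, where

$$\mathscr L(\alpha)=(\alpha T+W)^{-1}(\alpha W-T)(\alpha W+T)^{-1}(\alpha T-W). \tag{2.2}$$

As in [4,5], we use the standard fact that the powers of a square matrix tend to zero if and only if its spectral radius $\rho$ is less than one [8, Theorem 5.6.12]. Thus (2.1) converges to $x_\star$ for every $x_0$ if and only if $\rho(\mathscr L(\alpha))<1$.

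We write $\operatorname{sp}(\cdot)$ for the spectrum and set $f(t)=t+1/t$.

**Theorem 2.1** (Zheng, Huang and Peng [4]). *Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive definite and let $\alpha>0$. Then*

$$\rho(\mathscr L(\alpha))=\max_{\mu\in \operatorname{sp}(W^{-1}T)}\left|\frac{f(\alpha)-f(\mu)}{f(\alpha)+f(\mu)}\right|<1. \tag{2.3}$$

*Hence Method 2.1 converges to the solution of (1.1) from every initial guess.*

**Proof.** Put $S=W^{-1}T$. Each of the four matrices in parentheses in (2.2) is $W$ times a polynomial in $S$. The factors $W$ cancel in pairs, leaving

$$\mathscr L(\alpha)=(\alpha S+I)^{-1}(\alpha I-S)(\alpha I+S)^{-1}(\alpha S-I). \tag{2.4}$$

Let $Sv=\mu v$ with $v\ne0$. Then $Tv=\mu Wv$, so $\mu=v^*Tv/v^*Wv>0$. By (2.4),

$$\mathscr L(\alpha)v=\frac{(\alpha-\mu)(\alpha\mu-1)}{(\alpha+\mu)(\alpha\mu+1)}\,v=\frac{f(\alpha)-f(\mu)}{f(\alpha)+f(\mu)}\,v, \tag{2.5}$$

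where the last step divides numerator and denominator by $\alpha\mu$. This eigenvalue has modulus less than one, because $f(\alpha)$ and $f(\mu)$ are positive.

Every eigenvalue of $\mathscr L(\alpha)$ arises in this way. Indeed, $S$ commutes with $\mathscr L(\alpha)$ by (2.4), so it maps each eigenspace of $\mathscr L(\alpha)$ into itself and therefore has an eigenvector there. This proves (2.3). $\square$

**Remark.** Compared with [5], the proof dispenses with constructing $W^{1/2}$, conjugating by it, and identifying the spectrum of $W^{-1/2}TW^{-1/2}$ with that of $W^{-1}T$. The instance of spectral mapping that is needed is proved, by (2.5) and the last paragraph. The only spectral use of symmetry and definiteness is the quotient $v^*Tv/v^*Wv$.

For completeness we derive the optimal parameters, which are treated in [4, Corollary 2.2] and [5, Theorem 2]. The argument is the usual balancing of two extreme values.

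**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $m$ and $M$ be the minimum and maximum of $f$ on $\operatorname{sp}(W^{-1}T)$. The minimizers of $\rho(\mathscr L(\alpha))$ over $\alpha>0$ are the reciprocal numbers*

$$\alpha_\pm=\frac{\sqrt{mM}\pm\sqrt{mM-4}}{2},\qquad\text{and}\qquad \rho(\mathscr L(\alpha_\pm))=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.$$

**Proof.** Write $a=f(\alpha)$. Since $(a-t)/(a+t)$ decreases for $t>0$, formula (2.3) reads

$$\rho(\mathscr L(\alpha))=\max\left\{\frac{a-m}{a+m},\ \frac{M-a}{M+a}\right\}.$$

The first entry is strictly increasing in $a$ and the second is strictly decreasing. They agree at $a=\sqrt{mM}$, with the stated value. As $M\ge m\ge2$, the equation $f(\alpha)=\sqrt{mM}$ has the positive roots $\alpha_\pm$, whose product is one. $\square$

This differs in two details from the statement printed in [4]. The radicand there is $(mM)^2-4$ and should be $mM-4$. Also, $m$ is taken there to be $2$ whenever $1$ lies between the extreme eigenvalues of $W^{-1}T$, whereas the minimum over the spectrum equals $2$ only if $1$ is an eigenvalue.

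Because the proof of Theorem 2.1 needs no basis of eigenvectors, it extends beyond the symmetric case.

**Corollary 2.3.** *Let $W,T\in\mathbb C^{n\times n}$ and $\alpha>0$.*

*(i) Suppose that $W$, $W+iT$, $\alpha W+T$ and $\alpha T+W$ are nonsingular. Then (2.1) converges to the solution of (1.1) from every initial guess if and only if every eigenvalue of $W^{-1}T$ has positive real part.*

*(ii) Suppose that one of $W,T$ is Hermitian positive definite and the other has positive definite Hermitian part. Then (2.1) is well defined and converges to the unique solution of (1.1) from every initial guess.*

**Proof.** (i) Identity (2.4), the first equality in (2.5) and the eigenspace argument require only that the inverses exist. Hence the eigenvalues of $\mathscr L(\alpha)$ are exactly the numbers

$$\frac{\alpha-\mu}{\alpha+\mu}\cdot\frac{\mu-\alpha^{-1}}{\mu+\alpha^{-1}},\qquad \mu\in\operatorname{sp}(W^{-1}T).$$

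For $c>0$ we have $|c+\mu|^2-|c-\mu|^2=4c\operatorname{Re}\mu$. So both factors have modulus less than one if $\operatorname{Re}\mu>0$, and both have modulus at least one otherwise.

(ii) For $v\neq0$, one of the numbers $v^*Tv$ and $v^*Wv$ is positive and the other has positive real part. Thus $W$ is nonsingular, and every eigenvalue $\mu=v^*Tv/v^*Wv$ of $W^{-1}T$ has positive real part. In particular, none of $i$, $-\alpha$, $-1/\alpha$ is an eigenvalue. The other three matrices in (i) are therefore nonsingular, and (i) applies. $\square$

## 3. Examples

Both examples can be checked by hand. Numerical experiments on large problems are reported in [4,5].

**Example 1.** Let $W=I$ and $T=\operatorname{diag}(\frac12,2)$. Since $f(\frac12)=f(2)=\frac52$,

$$\mathscr L(\alpha)=\frac{f(\alpha)-5/2}{f(\alpha)+5/2}\,I .$$

An eigenvector of $\mathscr L(\alpha)$ therefore need not be an eigenvector of $W^{-1}T$. This is why the proof of Theorem 2.1 selects a vector inside each eigenspace. Here $m=M=\frac52$, and Corollary 2.2 gives $\alpha_+=2$ and $\alpha_-=\frac12$, for which $\mathscr L(\alpha_\pm)=0$.

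**Example 2.** Let $W=I$ and $T=I+N$, where $N=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. The Hermitian part of $T$ has eigenvalues $\frac12$ and $\frac32$, so Corollary 2.3(ii) applies, although $W^{-1}T$ is not diagonalizable. For $\alpha=2$, using $N^2=0$,

$$\mathscr L(2)=(3I+2N)^{-1}(I-N)(3I+N)^{-1}(I+2N)=\tfrac19 I,$$

in agreement with (2.5) at $\mu=1$.

## 4. Concluding remarks

For symmetric positive definite $W$ and $T$, the spectral radius formula and the unconditional convergence of the DSS method follow from one cancellation, one Rayleigh quotient and the existence of an eigenvector. The earlier proofs are also short, so the gain lies mainly in the steps and prerequisites removed.

Corollary 2.3 bears on the closing question of [4] about more general matrices. Under its nonsingularity assumptions, the position of $\operatorname{sp}(W^{-1}T)$ relative to the imaginary axis decides convergence. In particular, if $W$ is symmetric positive definite and $T$ is symmetric but not positive definite, no positive parameter gives convergence from every initial guess. For singular positive semidefinite $T$, this was observed in [5].
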